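\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Failure of almost sure consensus in continuous-time hybrid metric-topological swarms on a periodic square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a hybrid metric-topological rule, each agent of a swarm aligns with at most $k$ nearest neighbors inside a radius $R$. Shang and Bouffanais gave a lower bound on the probability of consensus when positions are redrawn independently at each step, and in that setting the probability is in fact one. Here, we show that this does not carry over to agents that move along their headings. We consider the noiseless, constant-speed, continuous-time dynamics on a periodic square at unit density, with independent uniform initial positions and headings. For every $k\ge3$, every radius, every speed and every sufficiently large number of agents, consensus fails with positive probability. The same holds for the purely metric rule. In our examples, two flocks of nearly equal size interact infinitely often, and these interactions steer them into an exact resonance with distinct headings. We also give an explicit example with 100 agents. We obtain no bound on the failure probability that is uniform in the size of the swarm.
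\end{abstract}

\section{Introduction}

Flocks of birds, schools of fish and teams of robots can settle on a common direction although each member perceives only a few others. Models of this process differ mainly in who those others are. A metric rule selects all agents within a given distance~\cite{vicsek}, whereas a topological rule selects a fixed number of nearest agents~\cite{ballerini}. Shang \& Bouffanais~\cite{shang} combined the two, letting each of $N$ agents follow at most $k$ nearest neighbors within a radius $R$. Their Theorem~A states that, at unit density and without noise, consensus has probability at least $1-e^{-\pi R^2}$ as $N\to\infty$. It assumes that the positions are redrawn independently at every step. They describe this as a first step toward models in which positions and velocities evolve together.

With redrawn positions, the bound can be raised to one. Indeed, independent identically distributed stochastic matrices with positive diagonals yield consensus almost surely whenever their mean has positive entries~\cite{tahbaz}. The question is whether this survives when the agents carry the network with them.

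General consensus theorems do not decide it, since they assume some connectivity along the trajectory~\cite{jadbabaie,moreau,hendrickx}. Results for random initial data dispense with that assumption, but concern large swarms whose initial network is connected with high probability~\cite{tang,chenliuguo,chenchenguo}. In the open plane, separate groups can simply fly apart. On a periodic square, however, two flocks with different constant velocities can avoid each other forever only if their relative velocity points in a rational direction. Such resonant states have measure zero. This observation led Shvydkoy~\cite{shvydkoy} to conjecture that almost every solution of the Cucker--Smale system with local communication on a torus aligns. He proved this for two agents and for sticky particles, and showed in general that at least one pair aligns almost surely. Simulations of the periodic Vicsek model at very low noise likewise end in a single cluster~\cite{barberis}. Attracting states without consensus are known for dynamics on the circle over prescribed networks~\cite{sidorenko}, but they require headings spread around the circle.

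Here, we prove that almost sure consensus is false for the continuous-time alignment law of Ref.~\cite{shang} when the agents move on a periodic square. It fails for every $k\ge3$, every radius and every speed, once $N$ is large enough (Theorem~B). It also fails for $N=100$, speed $0.1$, $R\le1$ and every $k\ge3$ (Theorem~C). The resonant states have measure zero, but they attract a set of positive measure. For large $N$ this happens even with all headings in an arbitrarily short arc. We know of no earlier example of this kind for a constant-speed swarm on the two-dimensional torus. It does not settle Shvydkoy's conjecture, which concerns a different equation.

The mechanism is as follows. Two flocks drift toward each other by a small distance $\sigma$ per lap, until two of their agents graze. The contact lasts a time of order $\sqrt\sigma$, which would normally change the drift by far more than $\sigma$. We choose the two networks so that this leading effect cancels exactly. The cancellation is robust because the interaction weights depend only on numbers of neighbors. The next term removes a fraction of the drift, while the flocks recoil and have time to relax before they meet again. For most initial conditions near the resonance, the drift then decays geometrically from contact to contact, and the total interaction is too small to align the flocks.

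We use three existing tools. The first is the integrated relaxation of a fixed network, which J.~Chen~\cite{jchen} recently applied to fragmentation on the line. The others are Nordmark's square-root expansion at grazing~\cite{nordmark} and the subdivision of expanding curves familiar from billiards~\cite{chernov}. The versions that we need are derived below.

\section{Hybrid interaction distance with co-evolving positions}

Consider $N$ agents on a periodic square of side $L=\sqrt N$. Agent $i$ has position $\bx_i$, heading $\theta_i$ and speed $v_0>0$. Its set of neighbors $\mathcal N_i$ consists of the $k$ nearest other agents within distance $R$, or of all of them if there are fewer. The value $k=\infty$ gives the metric rule. With $k_i=|\mathcal N_i|$ and $\be(\theta)=(\cos\theta,\sin\theta)$, the dynamics is
\begin{equation}\label{model}
\dot\bx_i=v_0\be(\theta_i),\qquad
\dot\theta_i=\frac1{k_i}\sum_{j\in\mathcal N_i}(\theta_j-\theta_i),
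\end{equation}
where $\dot\theta_i=0$ if $k_i=0$. The second equation is Eq.~(1) of Ref.~\cite{shang}.

Initial positions and headings are independent and uniform. The substitution $(\bx,\theta)\mapsto(-\bx,\theta-\pi)$ preserves Eq.~\eqref{model}, so we may take headings in $[-\pi,\pi)$ instead of $[0,2\pi)$. Along all solutions constructed below, the network switches only at isolated transversal crossings of the distance $R$. These solutions are therefore unique.

We say that the swarm \emph{locks at the angle} $\alpha_*>0$ if it splits into two sets whose headings converge to $\alpha_*$ and $-\alpha_*$, while two agents from different sets are neighbors of each other at arbitrarily late times.

A \emph{flock} is a planar configuration of agents with two properties. Its network is unchanged by small displacements, and some agent can be reached from every other one by passing from agents to their neighbors. The random walk that jumps at rate one to a uniformly chosen neighbor then converges exponentially fast to a unique stationary distribution $(\pi_i)$. Let $p_i(t)$ be the probability that the walk started at $i$ is at $i$ at time $t$.

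We look for two flocks $A$ and $B$, with $N$ agents in total, and agents $a\in A$, $b\in B$ such that the following conditions hold.
\begin{itemize}
\item[(H1)] Agent $a$ is the unique leftmost agent of $A$, agent $b$ is the unique rightmost agent of $B$, and $\bx_a-\bx_b=(R,0)$. The width of $A\cup B$ and the height of each flock are less than $L-R$.
\item[(H2)] Agent $a$ has one neighbor in $A$, agent $b$ has two neighbors in $B$, and $\pi_a/2=\pi_b/3=:\mu>0$.
\item[(H3)] For $0<t\le\infty$,
\[
F(t):=\int_0^t\Big(\frac{p_a(u)}2-\frac{p_b(u)}3\Big)du>0 .
\]
\end{itemize}
The integral converges at infinity by (H2). Condition (H2) will produce the cancellation, and (H3) the recoil.

\medskip
\noindent\textbf{Theorem A.}\quad\emph{Assume that $3\le k\le\infty$ and that there are flocks satisfying (H1)--(H3). Let $\alpha_0\in(0,\pi/2]$ satisfy
\begin{equation}\label{weak}
\mu L<W:=2v_0\sin\alpha_0 .
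\end{equation}
Then, for every $\delta>0$, system~\eqref{model} locks with positive probability at an angle within $\delta$ of $\alpha_0$, the two sets being the agents of $A$ and of $B$.}
\medskip

\noindent\textbf{Proof.} We may take $\delta$ small. Positive constants $c,C$ depend on the flocks and the parameters, but not on $\delta$. The \emph{reference state} is the configuration in (H1), with headings $\alpha_0$ on $A$ and $-\alpha_0$ on $B$.

\smallskip
\noindent\emph{Step 1: free motion.}
Let $f_0$ be the smooth vector field obtained from Eq.~\eqref{model} by freezing the networks of the two flocks. We call its orbits \emph{free}. Let $f_1$ be the field in which $a$ and $b$ are, in addition, neighbors of each other. Put $\rho=R-|\bx_a-\bx_b|$, using the nearest periodic image.

Suppose that the shapes of the flocks are close to the given ones, and that the horizontal component of $\bx_a-\bx_b$ is close to $R$. By (H1), whatever the vertical offset, only the pair $a,b$ can link the flocks. Since $k\ge3$, both agents have room for another neighbor. Hence the swarm follows $f_0$ when $\rho<0$ and $f_1$ when $\rho>0$. We call the latter situation a \emph{contact}. All trajectories below stay in this region.

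Free headings satisfy $\dot\theta=-\Lambda\theta$, where $-\Lambda$ generates the walks on the two flocks. Define $\alpha,\beta$ by
\[
\Theta_A=\sum_{i\in A}\pi_i\theta_i=\beta+\alpha,\qquad
\Theta_B=\sum_{i\in B}\pi_i\theta_i=\beta-\alpha .
\]
Write $\Theta_i$ for the mean heading of the flock of $i$, and set $\phi_i=\theta_i-\Theta_i$. In free motion, $\alpha$ and $\beta$ are constant and $\phi(t)=e^{-t\Lambda}\phi(0)$. On vectors with zero $\pi$-mean in each flock, $\|e^{-t\Lambda}\|\le Ce^{-ct}$. The corrected positions
\begin{equation}\label{X}
\bX_i=\bx_i+v_0\int_0^\infty\big[\be(\Theta_i+(e^{-t\Lambda}\phi)_i)-\be(\Theta_i)\big]dt
\end{equation}
are thus smooth functions of the state. In free motion, $\dot\bX_i=v_0\be(\Theta_i)$.

Lift both flocks to the plane and define $g,y$ by
\[
\bX_a-\bX_b=(R-g)\,\be(\beta)+y\,\be(\beta+\pi/2).
\]
Let $\zeta$ collect $\alpha$ and the vectors $\bX_i-\bX_a$ ($i\in A\setminus\{a\}$) and $\bX_i-\bX_b$ ($i\in B\setminus\{b\}$). Set
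\[
\sigma=L\sin\beta,\qquad z=(g,\sigma,\zeta,\phi).
\]
Then $(y,z)$ are smooth coordinates modulo translations. The reference state has $y=0$ and $z=z_0=(0,0,\zeta_0,0)$.

In free motion, $g,\sigma,\zeta$ are constant and $\dot y=2v_0\sin\alpha$. Moving the lift of $B$ up by $L$ adds $\sigma$ to $g$ and subtracts $L\cos\beta$ from $y$. One free lap therefore acts on the section $y=0$ by
\begin{equation}\label{lap}
\mathcal F(g,\sigma,\zeta,\phi)=(g+\sigma,\sigma,\zeta,e^{-T\Lambda}\phi),
\qquad T=\frac{L\cos\beta}{2v_0\sin\alpha}.
\end{equation}
Contacts can occur only near this section. We say that a trajectory \emph{arrives at} $z$ if it approaches the section along the free orbit through $z$.

\smallskip
\noindent\emph{Step 2: one contact.}
At the reference state, $f_1-f_0$ is a vector $\chi$ that affects only two headings:
\[
\chi_a=-\alpha_0,\qquad \chi_b=2\alpha_0/3 .
\]
At that state $\rho=\dot\rho=0$, and $\ddot\rho$ equals $-\gamma_0$ along $f_0$ and $-\gamma_1$ along $f_1$, where
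\[
\gamma_0=W^2/R,\qquad \gamma_1=\gamma_0+W\alpha_0/6 .
\]
The first derivative $\dot\rho$ is the same for both fields. Near the reference state, $\rho$ is therefore strictly concave along trajectories, and there is at most one contact per lap.

Let $h(z)$ be the local maximum of $\rho$ on the free orbit through $z$. There is no contact if $h(z)<0$. The function $h$ is smooth and equals $g$ when $\phi=0$, so
\begin{equation}\label{h}
h(z)=g+H(z)\phi
\end{equation}
for a linear form $H(z)$ depending smoothly on $z$. At the reference state, $d\rho=dg+H(z_0)d\phi$, and differentiating Eq.~\eqref{X} gives
\[
H(z_0)\phi=-\frac W2\int_0^\infty\big[(e^{-u\Lambda}\phi)_a+(e^{-u\Lambda}\phi)_b\big]du .
\]
Let $\chi^\circ$ be $\chi$ with its $\pi$-mean subtracted in each flock. For $\phi=\chi^\circ$, the integrand is
\[
-\alpha_0(p_a(u)-\pi_a)+\tfrac23\alpha_0(p_b(u)-\pi_b)=-2\alpha_0F'(u),
\]
by (H2). Consequently,
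\begin{equation}\label{response}
H(z_0)e^{-t\Lambda}\chi^\circ=W\alpha_0\,(F(\infty)-F(t)).
\end{equation}

Now suppose that $h(z)=\eps^2$ with $\eps>0$. By the Morse lemma with parameters, $\rho=h(z)-\nu(t,z)^2$ along the free orbit, where $\nu$ is smooth and $2\partial_t\nu=\sqrt{2\gamma_0}$ at the reference state. The contact begins when $\nu=-\eps$. This equation defines the entry state as a smooth function of $(\eps,z)$, regarded as independent variables. At entry, $\dot\rho=2\eps\,\partial_t\nu$.

Along $f_1$ from that state, Taylor's formula gives $\rho(t)-\rho(0)=t(\dot\rho(0)-tG)$. Here $G$ is smooth and equals $\gamma_1/2$ at the reference state for $t=0$. By the implicit function theorem, the contact lasts a time
\[
\tau=\eps\,\tau_1(\eps,z),\qquad \tau_0:=\tau_1(0,z_0)=2\sqrt{2\gamma_0}/\gamma_1,
\]
with $\tau_1$ smooth.

The trajectory leaves along the free orbit through a new point $\tilde z$ of the section. Let $\Pi$ be the projection onto the section along free orbits. Then $\tilde z-z=\int_0^\tau D\Pi\,(f_1-f_0)\,dt$, whence
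\begin{equation}\label{jump}
\tilde z=z+\eps\Psi(\eps,z)
\end{equation}
with $\Psi$ smooth. At the reference state, $\Pi$ has the same differential as the coordinate $z$. Also $d\rho(\chi)=0$, because $\chi$ changes no position. With $c_0=\tau_0W\alpha_0$, Eq.~\eqref{response} therefore yields
\begin{equation}\label{first}
\Psi_\phi(0,z_0)=\tau_0\chi^\circ,\qquad \Psi_g(0,z_0)=-c_0F(\infty).
\end{equation}

For $\sigma$ we need the next order. Let $\bar\theta_a$ and $\bar\theta_b$ be the average headings of the neighbors of $a$ and $b$ in their own flocks. During a contact,
\[
\dot\Theta_A=\frac{\pi_a}2(\theta_b-\bar\theta_a),\qquad
\dot\Theta_B=\frac{\pi_b}3(\theta_a-\bar\theta_b).
\]
Adding these equations and using (H2), we obtain the exact identity
\begin{equation}\label{cancel}
2\dot\beta=\mu\,\omega,\qquad
\omega=(\theta_a-\bar\theta_a)+(\theta_b-\bar\theta_b)=(\Lambda\phi)_a+(\Lambda\phi)_b .
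\end{equation}
The value of $\omega$ at entry vanishes whenever the $\phi$-component of $z$ does. At the reference state, the derivative of $\omega$ along $f_1$ is $\chi_a+\chi_b=-\alpha_0/3$. Integrating Eq.~\eqref{cancel} by Taylor's formula gives
\begin{equation}\label{drift}
\tilde\sigma=\sigma-\eps^2K(\eps,z)+\eps M(\eps,z)\phi,
\qquad K(0,z_0)=\kappa:=\frac{L\mu\alpha_0\tau_0^2}{12},
\end{equation}
with a smooth function $K$ and a smooth linear form $M$. Since $\gamma_1^2\ge4\gamma_0W\alpha_0/6$, we have $\tau_0^2\le12/(W\alpha_0)$. By assumption~\eqref{weak},
\[
0<\kappa\le L\mu/W<1 .
\]

\smallskip
\noindent\emph{Step 3: from one contact to the next.}
A contact of depth $\xi\sigma$ multiplies the drift by about $1-\kappa\xi$. We must control the successive values of $\xi$, and we do so along curves.

Call a $C^1$ curve $z(\xi)$, $0\le\xi\le1$, \emph{standard of scale $s$} if $\sigma>0$, $\max\sigma=s$ and
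\begin{equation}\label{standard}
g=\xi\sigma,\qquad |\sigma'|\le s^{5/4},\qquad |\zeta'|\le s^{1/4},\qquad |\phi|+|\phi'|\le s^2 .
\end{equation}
Call it \emph{admissible} if also $s\le\delta$ and $|\zeta-\zeta_0|\le\delta$ throughout.

We claim that, for small $\delta$, there is a constant $\lambda<1$ with the following property. For each admissible curve there are finitely many closed intervals $I\subset[s^{1/4},1-s^{1/4}]$ with disjoint interiors, $C^1$ diffeomorphisms $\psi_I:I\to[0,1]$, and standard curves $z_I$ of scales $s_I\le s$, such that:
\begin{itemize}
\item[(a)] The intervals cover $[0,1]$ except for a set of measure at most $Cs^{1/4}$.
\item[(b)] For $\xi\in I$, a trajectory arriving at $z(\xi)$ has a contact of duration at most $C\sqrt s$. The $\zeta$-components of $z(\xi)$ and $z_I(\psi_I(\xi))$ differ by at most $C\sqrt s$. If $\psi_I(\xi)\le1-s_I^{1/4}$, the trajectory then arrives at $z_I(\psi_I(\xi))$, at least one lap later, with no contact in between.
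\item[(c)] $\displaystyle\sum_I \frac{s_I^{1/4}}{\min_I|\psi_I'|}\le\lambda s^{1/4}$.
\end{itemize}

In the proof of the claim, $o(1)$ tends to zero with $\delta$, uniformly over admissible curves and $\xi\in[s^{1/4},1-s^{1/4}]$. We write $U\simeq V$ for $U=(1+o(1))V$.

Equations~\eqref{h} and~\eqref{standard} give $\sigma\simeq s$, $z'=o(1)$, $h\simeq\xi s$ and $h'\simeq s$. So a contact occurs, with
\[
\eps\simeq\sqrt{\xi s},\qquad \eps'\simeq\tfrac12\sqrt{s/\xi}.
\]
In particular, $cs^{5/8}\le\eps\le C\sqrt s$ and $c\sqrt s\le\eps'\le Cs^{3/8}$. Put $c_1=c_0F(\infty)>0$. From Eqs.~\eqref{jump}, \eqref{first} and~\eqref{drift}, we get $\tilde\sigma<\sigma$, $\tilde z'=o(1)$ and
\[
\tilde g\simeq-c_1\eps,\qquad \tilde g'\simeq-c_1\eps',\qquad
\tilde\sigma\simeq s(1-\kappa\xi),\qquad \tilde\sigma'\simeq-\kappa s .
\]
The number of laps needed to close the gap is $J=-\tilde g/\tilde\sigma$. Both terms in its derivative are positive, so
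\begin{equation}\label{J}
J\simeq\frac{c_1\sqrt\xi}{\sqrt s\,(1-\kappa\xi)},\qquad
J'\simeq\frac{c_1(1+\kappa\xi)}{2\sqrt{s\xi}\,(1-\kappa\xi)^2}.
\end{equation}
Thus $J\ge cs^{-3/8}$ and $J'\ge cs^{-1/2}$.

For each integer $j$ such that $[j-1,j]$ lies in the range of $J$, define
\[
I=J^{-1}[j-1,j],\qquad \psi_I=j-J,\qquad z_I(\psi_I(\xi))=\mathcal F^j(\tilde z(\xi)).
\]
Each interval has length at most $C\sqrt s$, and so do the at most two leftover pieces of $[s^{1/4},1-s^{1/4}]$. This proves (a).

The $g$-component of $z_I$ is $\tilde g+j\tilde\sigma=\psi_I\tilde\sigma$, and $cs\le s_I\le s$. With respect to the new parameter, the derivatives of $\sigma$ and $\zeta$ are $O(s^{3/2})$ and $O(s^{1/2})$. The $\phi$-component and its derivative are $O(je^{-cj})=o(s^2)$. Hence $z_I$ is standard.

On each $I$, the parameter $\xi$ varies by $O(\sqrt s)=o(\xi)$. Equation~\eqref{J} then gives $1/\min_I|\psi_I'|\simeq|I|$. Also $s_I\simeq s(1-\kappa\xi)$ for all $\xi\in I$. The sum in (c) is therefore at most
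\[
s^{1/4}\Big(\int_0^1(1-\kappa\xi)^{1/4}d\xi+o(1)\Big).
\]
The integral is less than one, which proves (c).

The two bounds in (b) follow from $\eps\le C\sqrt s$. It remains to exclude contacts in the laps $1\le i\le j-1$. The points $\mathcal F^i\tilde z$ have $g$-component in $[\tilde g,0]$ and lie within $o(1)$ of $z_0$. Moreover, $\tilde\phi=\eps(\tau_0\chi^\circ+o(1))$. By Eqs.~\eqref{h} and~\eqref{response}, uniformly in $i$,
\[
h(\mathcal F^i\tilde z)=i\tilde\sigma-\eps\,\big(c_0F(iT)+o(1)\big).
\]
Condition (H3) gives $F(iT)\ge c$. For $i\le s^{-1/4}$ we have $i\tilde\sigma\le s^{3/4}=o(\eps)$, so $h<0$. For $s^{-1/4}<i\le j-1$, Eq.~\eqref{h} gives instead
\[
h(\mathcal F^i\tilde z)\le-(1-\psi_I(\xi))\tilde\sigma+Ce^{-ci}
\le-cs^{5/4}+Ce^{-cs^{-1/4}}<0 .
\]
This proves the claim.

\smallskip
\noindent\emph{Step 4: iteration.}
Start from a segment $z(\xi)=(\xi s,s,\zeta,\phi)$ with constant $s,\zeta,\phi$, where $|\zeta-\zeta_0|<\delta/2$, $|\phi|<s^2$ and $s$ is small in terms of $\delta$. Apply the claim to it, then to every resulting curve that is admissible, and so on.

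Each curve $\Gamma$ of generation $n$ corresponds to an interval of initial parameters. Let $w_\Gamma$ be the product of the $n$ factors $1/\min|\psi_I'|$ leading to it. A set of parameters on $\Gamma$ of measure $\eta$ comes from initial parameters of measure at most $w_\Gamma\eta$. By (c) and induction,
\begin{equation}\label{generation}
\sum_{\Gamma\text{ of generation }n}w_\Gamma\, s_\Gamma^{1/4}\le\lambda^ns^{1/4}.
\end{equation}
The initial parameters discarded through (a), in all generations together, thus have measure $O(s^{1/4})$. We also discard the countably many endpoints of intervals.

Let $s_n(\xi)$ be the scale of the curve of generation $n$ to which $\xi$ belongs, or zero if there is none. Equation~\eqref{generation} and Markov's inequality show that
\begin{equation}\label{summable}
\sum_{n\ge0}s_n(\xi)^{1/4}\le s^{1/8}
\end{equation}
outside a set of measure $O(s^{1/8})$.

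Take a parameter that satisfies Eq.~\eqref{summable} and is never discarded. By (b), the changes of $\zeta$ along its successive curves add up to at most $Cs^{1/8}$. On each of these curves, $\zeta$ varies by at most $s^{1/4}$. For small $s$ they are therefore all admissible, and the construction never stops. The parameter on the $n$th curve lies in $[s_n^{1/4},1-s_n^{1/4}]$, so (b) describes the true trajectory for all time.

This trajectory has infinitely many contacts, in different laps, of finite total duration. Along it, $\beta$ and $\phi$ tend to zero, and $\alpha$ converges to a limit within $\delta$ of $\alpha_0$. The swarm locks.

We have shown that a fraction $1-O(s^{1/8})$ of each initial segment locks. The interiors of these segments fill an open subset of the section. The locking set is Borel, since the return map is piecewise continuous, and it has positive measure by Fubini's theorem. Flowing it backward under $f_0$ for between a quarter and a half of a lap, and applying all translations, gives a set of initial states of positive measure. $\Box$

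\section{Self-propelled particles that fail to reach consensus}

We now construct flocks to which Theorem~A applies, beginning with large swarms.

\medskip
\noindent\textbf{Theorem B.}\quad\emph{Fix $3\le k\le\infty$, $R>0$, $v_0>0$ and $\alpha_0\in(0,\pi/2]$. For all sufficiently large $N$ and every $\delta>0$, system~\eqref{model} on the periodic square of side $\sqrt N$ locks with positive probability at an angle within $\delta$ of $\alpha_0$, into two sets of $N/2+O(1)$ agents. In particular, the probability of consensus is less than one.}
\medskip

\noindent\textbf{Proof.} In each construction, the agents reachable from $a$ form an undirected graph with $3m$ edges, and those reachable from $b$ form one with $4m$ edges. Stationary weights are then proportional to degrees. Thus $\pi_a=1/(6m)$ and $\pi_b=1/(4m)$, and (H2) holds with
\[
\mu=1/(12m).
\]
For $i=a,b$, put $P_i(t)=\int_0^tp_i(u)du$ and $E_i(t)=P_i(t)-\pi_it$. Then
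\[
F=P_a/2-P_b/3=E_a/2-E_b/3 .
\]
We use two standard facts~\cite[Chapters 2 and 3]{aldous}. First, reversibility gives $p_i\ge\pi_i$, so $E_i$ is nondecreasing. Second, $E_i(\infty)$ equals $\pi_i$ times the mean hitting time of $i$ from the stationary distribution. In this proof, $o(1)$ refers to $N\to\infty$.

\smallskip
\noindent\emph{The metric rule, $k=\infty$.}
Choose $n\equiv4\pmod 8$ with $|n-N/2|\le4$, and define the integer $m$ by $4m=\binom n2+2$. Place $b$ at the origin, two agents near $(-0.8R,0)$ and $n-2$ agents near $(-1.2R,0)$. This flock $B$ is a clique of size $n$ with $b$ joined to two of its members.

For $A$, place $a$ at $(R,0)$, one agent near $(1.8R,0)$, and all remaining agents in general position near $(2.2R,0)$. Slide half of the last group to the right until it disconnects. Edges disappear one at a time, and their number falls from $(\frac12+o(1))n^2$ to $(\frac14+o(1))n^2$. We can therefore stop, between two deletions, at a connected graph with exactly $3m=(\frac38+o(1))n^2$ edges. Conditions (H1) and~\eqref{weak} hold for large $N$.

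We have $p_a(t)\ge e^{-t}$. Every jump rate into $b$ is at most $1/n$, so $p_b(t)\le e^{-t}+1/n$. Hence
\[
F(t)\ge\frac{1-e^{-t}}6-\frac t{3n}>0\qquad(0<t\le3).
\]
The mean hitting time of $b$ is $1/\pi_b-1$ from its two neighbors, by the mean return time formula. From the rest of the clique it is larger by $(n-1)/2$. Thus $E_b(\infty)\le1+o(1)$, whereas $E_a(3)\ge1-e^{-3}-o(1)>0.9$. For $3\le t\le\infty$ it follows that $F(t)\ge0.45-1/3-o(1)>0$. This proves (H3).

\smallskip
\noindent\emph{The hybrid rule, $3\le k<\infty$.}
Take $m=\lceil L/W\rceil$, so that Eq.~\eqref{weak} holds and $m$ has order $\sqrt N$. A \emph{lollipop} is a path, called its tail, with one end belonging to a clique of size $k$. The other end is its tip. For $A$ we use a lollipop with $3m$ edges and tip $a$. For $B$ we use two lollipops with $2m$ edges each and a common tip $b$. The tails have lengths
\[
r_a=3m-\tbinom k2,\qquad r_b=2m-\tbinom k2 .
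\]

To realize these graphs, use coordinates in units of $0.55R$. Let $S_q$ consist of the points
\begin{equation}\label{snake}
(0,4i),\qquad (q,4i+2),\qquad (j,2i+1)\qquad(i\in\mathbb Z,\ 1\le j<q),
\end{equation}
with the origin moved to $(-0.1,0)$. Joining points within distance $R$ gives a two-sided infinite path. It gains two units of height every $q$ steps and is symmetric about the horizontal axis. Its unique leftmost point will be the tip.

Take $q=\lceil\sqrt m\rceil$. A tail follows $S_q$ upward from the tip to a point $(q,4i+2)$, and then continues horizontally to the right for between $3$ and $2q+2$ unit steps. Every length at least $q+3$ is obtained in this way. Call its last agent $u_0$, and put $k-1$ agents very close to the next lattice point on the right. This is a lollipop with all degrees at most $k$. For $B$, add the mirror image in the horizontal axis and then exchange left and right.

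We have used $O(\sqrt N)$ agents. The topological cap lets us add the others without affecting them. In each flock, place agents $u_1,u_2,\dots$ vertically above the (upper) agent $u_0$, with $u_j$ at distance
\[
2.7R\,\big(1-(2/3)^j\big)
\]
from it. Continue until the flocks have $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ members.

Among the old agents, only $u_0$ is within distance $R$ of a new one. It already has $k$ neighbors at distance about $0.55R$, so it ignores $u_1$, which is at distance $0.9R$. For $j\ge1$, the only agent closer to $u_j$ than $u_{j-1}$ is $u_{j+1}$, if present, because $2/3+4/9>1$. Thus $u_{j-1}$ is a neighbor of $u_j$. The new agents are transient for the walk, and they change neither $p_a,p_b$ nor $\pi_a,\pi_b$. A small generic displacement removes all ties and preserves these properties. Each flock has diameter $O(\sqrt m)=o(L)$, so a translation achieves (H1).

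It remains to check (H3). Let $Z_t$ be the simple random walk on $\mathbb Z$ with jump rate one, started at zero. Its expected time at zero up to time $t$ is
\[
P_{\mathbb Z}(t)=\mathbb E|Z_t|\sim\sqrt{2t/\pi}\qquad(t\to\infty).
\]
Let $Q_r(t)$ be the corresponding expectation when the walk is stopped on reaching $\pm r$. By Kolmogorov's inequality, it is stopped by time $t$ with probability at most $t/r^2$. In either flock, the distance of the walk from the tip evolves as $|Z_t|$ until it reaches the end of a tail. The strong Markov property gives
\begin{equation}\label{killed}
(1-t/r^2)P(t)\le Q_r(t)\le P(t)
\end{equation}
for $P=P_{\mathbb Z}$, for $P=P_a$ if $r\le r_a$, and for $P=P_b$ if $r\le r_b$.

For $0<t\le m^2$, take $r=r_b$. Then $P_a(t)\ge(\frac34-o(1))P_b(t)$, so
\[
F(t)\ge\big(\tfrac38-\tfrac13-o(1)\big)P_b(t)>0 .
\]
For larger times, take $r=r_a$ and $t=m^2$ in Eq.~\eqref{killed}. This gives
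\[
E_a(m^2)\ge\Big(\frac89\sqrt{\frac2\pi}-\frac16-o(1)\Big)m>0.54\,m .
\]
From distance $x$ along a tail of $B$, the mean hitting time of $b$ is
\[
\sum_{i=1}^x\big(2(2m-i)+1\big)=4mx-x^2 .
\]
The cliques have stationary mass $O(1/m)$ and mean hitting times $O(m^2)$. The stationary average is therefore $\frac83m^2+O(m)$, and $E_b(\infty)=\frac23m+O(1)$. For $m^2\le t\le\infty$ we conclude that
\[
F(t)\ge0.27\,m-\tfrac29m-O(1)>0 .
\]
This proves (H3), and Theorem~A applies in both cases. $\Box$

\medskip
Alignment is usually measured by the order parameter $\varphi=|N^{-1}\sum_j e^{\mathrm i\theta_j}|$. For the solutions of Theorem~B, its limit is $|\cos\alpha_*|+O(1/N)$. With $\alpha_0=\pi/2$, there is almost no global order. With $\alpha_0$ small, all headings stay in a short arc, so the failure does not depend on how angles are reduced modulo $2\pi$.

Large numbers of agents are not essential. The simulations in Ref.~\cite{shang} use $N=100$, $v_0=0.1$ and $k=3,10,99$, with radii that include $R=0.1$ and $R=1$. The next result covers the continuous-time equation at these values.

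\medskip
\noindent\textbf{Theorem C.}\quad\emph{Let $N=100$, $v_0=0.1$, $0<R\le1$ and $3\le k\le\infty$. For every $\alpha_0\in[\pi/10,\pi/2]$ and every $\delta>0$, system~\eqref{model} on the periodic square of side $10$ locks with positive probability at an angle within $\delta$ of $\alpha_0$, into sets of $43$ and $57$ agents.}
\medskip

\noindent\textbf{Proof.} Put $m=14$ and use the path $S_7$ of Eq.~\eqref{snake}. Let $A$ consist of $43$ consecutive points starting at the tip $a$. Let $B$ consist of $57$ consecutive points centered at the tip $b$, with left and right exchanged. These paths have $3m$ and $4m$ edges, so (H2) holds with $\mu=1/168$.

When $\bx_a-\bx_b=(R,0)$, the total width is $(2\cdot0.55\cdot7.1+1)R=8.81R$. The heights are $6.6R$ and $8.8R$. All three are less than $10-R$, which proves (H1). Condition~\eqref{weak} holds because $10/168<0.2\sin(\pi/10)$.

By symmetry, $p_a$ and $p_b$ are the return probabilities on cycles of lengths $6m$ and $4m$. Therefore
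\[
12mF'(t)=\sum_{-3m<j\le3m}e^{-t(1-\cos\frac{\pi j}{3m})}
-\sum_{-2m<j\le2m}e^{-t(1-\cos\frac{\pi j}{2m})}.
\]
Each term of the second sum is at most the term of the first sum with the same index, and the first sum has further positive terms. Hence $F'>0$, which gives (H3). Theorem~A completes the proof. $\Box$

\section{Conclusions}

We have examined how far the consensus theorem of Shang \& Bouffanais extends when positions evolve with the headings. For the noiseless, constant-speed, continuous-time model on a periodic square, our conclusions are the following.
\begin{itemize}
\item[(i)] Consensus has probability one for independently redrawn positions, but not for moving agents. For every $k\ge3$, radius and speed, it fails with positive probability in all sufficiently large swarms of unit density. Removing the topological cap does not help.
\item[(ii)] The failure is not caused by a permanent loss of contact. The two flocks exchange information in both directions infinitely often. Those exchanges drive them into a resonance and have finite total duration.
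\item[(iii)] In sufficiently large swarms with $k\ge3$, the limiting order parameter can be close to any prescribed value in $[0,1)$ with positive probability.
\end{itemize}
Our initial configurations are special, and the probability of consensus may still tend to one as $N\to\infty$. The proof uses arbitrarily short contacts, so it does not cover the discrete-time scheme simulated in Ref.~\cite{shang}. Nor does it cover $k=1,2$ or the variable-speed model of that paper.

\end{document}
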